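\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\def\cM{\mathcal{M}}\def\mE{\mathbb{E}}\def\mR{\mathbb{R}}
\def\norm#1{\|#1\|}
\def\ip#1{\langle#1\rangle}

\begin{document}
\title{\Large\bfseries An Elementary Complexity Proof for the Riemannian
Stochastic Variance-Reduced Cubic Regularized Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
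Zhang and Davanloo Tajbakhsh proved that their Riemannian stochastic
variance-reduced cubic regularized Newton method reaches an
$(\epsilon,\sqrt\epsilon)$-second-order stationary point, in expectation, in
$O(\epsilon^{-3/2})$ iterations. We give a short, self-contained proof. The
length of each step is enlarged to a radius that dominates all errors by
definition. The analysis of a step then amounts to adding fractions, and it
covers exact and inexact subproblem solutions at once. The Hessian sampling
error is bounded by counting the terms in a trace. No Lyapunov function,
comparison geometry, Young's inequality or imported matrix concentration
theorem is used. The proof gives better constants under weaker hypotheses; in
particular, it needs no bound on the curvature.
\end{abstract}

\section{Introduction}
Let $\cM$ be a Riemannian manifold and let $f_1,\dots,f_N$ be possibly
nonconvex functions on it. The problem of interest is
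\begin{equation}\label{eq:problem}
  \min_{x\in\cM}\ F(x)=\frac1N\sum_{i=1}^N f_i(x).
\end{equation}
Examples include fitting a positive definite scale matrix or a unit-norm
classifier to $N$ observations. The R-SVRC algorithm of Zhang and Davanloo
Tajbakhsh~\cite{ZD} differentiates the full sum only once every $T$ steps and
works with samples in between. Their main result \cite[Theorem~4.1]{ZD} says
that batches of order $T^4$ for the gradient and $T^2\log d$ for the Hessian,
where $d$ is the dimension, preserve the rate of the deterministic cubic Newton
method. This paper reproves that theorem together with its inexact counterpart
\cite[Theorem~4.2]{ZD}.

\subsection{Related Work}
The complexity theory of cubic regularization goes back to Nesterov and
Polyak~\cite{NP}; see \cite{ABBC} for manifolds. The estimators in R-SVRC were
introduced in Euclidean space by Zhou, Xu and Gu~\cite{ZXG}. The proof
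in~\cite{ZD} adapts their Lyapunov function, whose weights are defined by a
backward recursion, by means of a law of cosines for spaces with curvature
bounded below. It uses ten lemmas for the exact case and four more for the
inexact case, and its variance estimates are taken from~\cite{ZXG}, where they
rest on matrix concentration inequalities.

The simplest earlier analysis we know is the Euclidean one of Chayti, Jaggi and
Doikov~\cite{CJD}, which builds on~\cite{DCJ}. It dispenses with the Lyapunov
function by bounding the distance to the start of the epoch by the sum of the
step lengths. Han and Gao~\cite{HG} use the same device to remove both the
Lyapunov function and the curvature from the analysis of first-order Riemannian
SVRG. Our final summation is borrowed from these works. Two technical parts
remain in~\cite{CJD}: a one-step inequality, assembled from separate estimates
by Young's inequality, and a matrix moment inequality taken from the
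literature. Zhang, Xiao and Zhang~\cite{ZXZ} avoid the latter by a
fourth-moment bound. However, they need the Hessians to be Lipschitz in the
Frobenius norm, which can cost a factor $\sqrt d$ in the Lipschitz constant.

\subsection{Contributions}
We simplify both of the remaining parts.
(i) A cubic step $h$ is easy to analyze if the gradient error is
$O(\norm h^2)$ and the Hessian error is $O(\norm h)$; conditions of this kind
appear in \cite{CGT,KL}. R-SVRC need not satisfy them. We replace $\norm h$ by
a radius $w$ for which they hold by definition, and we carry $w$ through the
whole proof -- see Lemma~\ref{lem:step}.
(ii) The summands of the Hessian error are uniformly bounded, so a crude count
replaces the matrix moment inequality -- see Lemma~\ref{lem:count}. The count
is the textbook moment method for scalar sums \cite[Section~2.1]{Tao}, and
expanding traces of even powers is also classical~\cite{TJ}. Our observation is
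only that this suffices, even for the numerical constants of~\cite{ZD}.

The outcome is Theorem~\ref{thm:main}, which contains both theorems
of~\cite{ZD} -- see Corollary~\ref{cor:ZD}. It does not require the embedding,
the curvature bound, the bounds on gradients and Hessians, or the additional
lower bound on the cubic penalty that are assumed there.

\subsection{Preliminaries and Notation}
The manifold $\cM$ is connected and, as in~\cite{ZD}, has injectivity radius
$\inj(\cM)\in(0,\infty]$. It is therefore complete. By the Hopf--Rinow theorem,
closed balls are compact and any two points are joined by a minimizing
geodesic. We write $\dist$, $\Exp$, $\grad$ and $\Hess$ for the Riemannian
distance, exponential map, gradient and Hessian. Parallel transport along a
geodesic is a linear isometry of tangent spaces. For operators, $\norm\cdot$ is
the operator norm. We put $[n]=\{1,\dots,n\}$ and fix an integer
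$d\ge\max\{2,\dim\cM\}$.

\section{The R-SVRC Algorithm}\label{sec:alg}
Let $\hat x$ be the first point of the current epoch and $x$ the current
iterate. Choose a shortest $\hat\eta\in T_{\hat x}\cM$ with
$\Exp_{\hat x}(\hat\eta)=x$, and let $\hat\Gamma:T_{\hat x}\cM\to T_x\cM$ be
parallel transport along the corresponding geodesic. (In the setting
of~\cite{ZD} this choice is unique.) Define the Taylor remainders
\begin{align*}
  a_i&=\grad f_i(x)-\hat\Gamma\big(\grad f_i(\hat x)+\Hess f_i(\hat x)\hat\eta\big),\\
  B_i&=\Hess f_i(x)-\hat\Gamma\Hess f_i(\hat x)\hat\Gamma^{-1}.
\end{align*}
For batches $I_g,I_h$ of sizes $b_g,b_h$, the estimators of~\cite{ZD} are,
after regrouping,
\begin{align}
  v&=\hat\Gamma\big(\grad F(\hat x)+\Hess F(\hat x)\hat\eta\big)
     +\frac1{b_g}\sum_{i\in I_g}a_i,\label{eq:v}\\
  U&=\hat\Gamma\Hess F(\hat x)\hat\Gamma^{-1}
     +\frac1{b_h}\sum_{i\in I_h}B_i.\label{eq:U}
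\end{align}
The indices are drawn independently and uniformly from $[N]$;
Remark~\ref{rem:replacement} covers sampling without replacement. The cubic
model on $T_x\cM$ is
\begin{equation}\label{eq:model}
  m(h)=\ip{v,h}+\tfrac12\ip{Uh,h}+\tfrac\sigma6\norm h^3 .
\end{equation}

\begin{algorithm}[H]
\caption{R-SVRC \cite{ZD}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE positive integers $b_g,b_h,S,T$, penalty $\sigma>0$, initial point $x^1_0=x_0$.
\FOR{$s=1,\dots,S$}
  \STATE Set $\hat x=x^s_0$ and compute $\grad F(\hat x)$ and $\Hess F(\hat x)$.
  \FOR{$t=0,\dots,T-1$}
    \STATE With $x=x^s_t$, choose $\hat\eta$, draw fresh batches, and form \eqref{eq:v}--\eqref{eq:model}.
    \STATE Let $h^s_t$ minimize $m$, exactly or in the sense of Definition~\ref{def:inexact}.
    \STATE Set $x^s_{t+1}=\Exp_{x^s_t}(h^s_t)$.
  \ENDFOR
  \STATE Set $x^{s+1}_0=x^s_T$.
\ENDFOR
\RETURN $x_{\rm out}=x^s_t$, with $(s,t)$ uniform on $[S]\times[T]$.
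\end{algorithmic}
\end{algorithm}

\section{Lipschitzian Smoothness on Riemannian Manifolds}
\begin{definition}[H-smoothness]
A $C^2$ function $f:\cM\to\mR$ is H-smooth with constant $L_H$ if
$\norm{\Gamma^{-1}\Hess f(y)\Gamma-\Hess f(x)}\le L_H\dist(x,y)$ whenever
$\dist(x,y)<\inj(\cM)$. Here $\Gamma$ is parallel transport along the
minimizing geodesic from $x$ to $y$.
\end{definition}

We need the usual Taylor estimates (cf.~\cite{ABBC}), which hold along
geodesics of any length.

\begin{lemma}\label{lem:taylor}
Let $f$ be H-smooth with constant $L_H$, let $h\in T_x\cM$ and $y=\Exp_x(h)$,
and let $\Gamma$ be parallel transport along $\gamma(\tau)=\Exp_x(\tau h)$,
$0\le\tau\le1$. Then
\begin{align}
  \norm{\Gamma^{-1}\Hess f(y)\Gamma-\Hess f(x)}&\le L_H\norm h,\label{eq:T2}\\
  \norm{\Gamma^{-1}\grad f(y)-\grad f(x)-\Hess f(x)h}&\le\tfrac{L_H}2\norm h^2,\label{eq:T1}\\
  f(y)-f(x)-\ip{\grad f(x),h}-\tfrac12\ip{\Hess f(x)h,h}&\le\tfrac{L_H}6\norm h^3.\label{eq:T0}
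\end{align}
\end{lemma}
\begin{proof}
Let $G(\tau)$ and $H(\tau)$ be the gradient and Hessian of $f$ at
$\gamma(\tau)$, transported back to $x$ along $\gamma$. The map $H$ is
$L_H\norm h$-Lipschitz on all short subintervals of $[0,1]$, hence on $[0,1]$.
This gives \eqref{eq:T2}. Since $G'=Hh$ and $(f\circ\gamma)'=\ip{G,h}$, two
integrations give \eqref{eq:T1} and \eqref{eq:T0}.
\end{proof}

\section{Complexity Analysis of the Algorithm}
\begin{assumption}\label{ass}
Every $f_i$, and hence $F$, is H-smooth with constant $L_H>0$. The gap
$\Delta_F=F(x_0)-\inf_\cM F$ is finite, and $\sigma=\bar kL_H$ with
$\bar k\ge2$.
\end{assumption}

Stationarity is measured, as in \cite{ZD}, by
\[
  \mu(x)=\max\big\{\norm{\grad F(x)}^{3/2},\ -L_H^{-3/2}\lambda_{\min}^3(\Hess F(x))\big\}.
\]
Thus $\mu(x)\le\epsilon^{3/2}$ means that $\norm{\grad F(x)}\le\epsilon$ and
$\Hess F(x)\succeq-\sqrt{L_H\epsilon}\,I$.

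\begin{definition}[Inexact solution \cite{ZD}]\label{def:inexact}
For $\delta\ge0$, a vector $h\in T_x\cM$ is a $\delta$-inexact solution if
\[
  m(h)\le-\tfrac\sigma{12}\norm h^3+\delta,\qquad
  \norm{\nabla m(h)}\le\sigma^{1/3}\delta^{2/3},\qquad
  \nabla^2m(h)\succeq-\sigma^{2/3}\delta^{1/3}I .
\]
\end{definition}

Differentiating \eqref{eq:model} gives
\begin{equation}\label{eq:dm}
  \nabla m(h)=v+Uh+\tfrac\sigma2\norm h\,h,\qquad
  \nabla^2m(h)\preceq U+\sigma\norm h\,I .
\end{equation}
\emph{An exact minimizer $h$ is a $0$-inexact solution.} Indeed,
$\nabla m(h)=0$ and $\nabla^2m(h)\succeq0$. Moreover,
$m(h)=m(h)-\frac12\ip{\nabla m(h),h}=\frac12\ip{v,h}-\frac\sigma{12}\norm h^3$,
and $\ip{v,h}\le0$ because $m(h)\le m(-h)$.

Write $q=v-\grad F(x)$ and $Q=U-\Hess F(x)$ for the estimation errors. We
define the \emph{noise} $z$ and the \emph{radius} $w$ of a step $h$ by
\begin{equation}\label{eq:w}
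  z=\Big(\frac{30\norm q}\sigma\Big)^{3/2}+\Big(\frac{10\norm Q}\sigma\Big)^3,
  \qquad
  w^3=\norm h^3+z+\frac{27\delta}\sigma .
\end{equation}
Lemma~\ref{lem:step} relates the radius to stationarity and to the decrease of
$F$. Lemmas~\ref{lem:count} and~\ref{lem:noise} bound the noise.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}, if $h$ is a $\delta$-inexact solution and
$y=\Exp_x(h)$, then
\begin{align}
  \mu(y)&\le8\bar k^2L_H^{1/2}\,\sigma w^3,\label{eq:stat}\\
  \sigma w^3&\le12\big(F(x)-F(y)\big)+2\sigma z+66\delta.\label{eq:desc}
\end{align}
\end{lemma}
\begin{proof}
We have $L_H\le\sigma/2$. By \eqref{eq:w} and Definition~\ref{def:inexact},
\[
  \norm h\le w,\quad \norm q\le\frac{\sigma w^2}{30},\quad
  \norm Q\le\frac{\sigma w}{10},\quad
  \norm{\nabla m(h)}\le\frac{\sigma w^2}9,\quad
  \nabla^2m(h)\succeq-\frac{\sigma w}3I .
\]
Combining \eqref{eq:dm} with \eqref{eq:T1} and with \eqref{eq:T2},
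respectively, gives
\begin{align*}
  \norm{\grad F(y)}
   &\le\norm{\nabla m(h)}+\tfrac{\sigma+L_H}2\norm h^2+\norm q+\norm Q\norm h\\
   &\le\big(\tfrac19+\tfrac34+\tfrac1{30}+\tfrac1{10}\big)\sigma w^2\le\sigma w^2,\\
  -\lambda_{\min}(\Hess F(y))
   &\le-\lambda_{\min}(\nabla^2m(h))+(\sigma+L_H)\norm h+\norm Q\\
   &\le\big(\tfrac13+\tfrac32+\tfrac1{10}\big)\sigma w\le2\sigma w .
\end{align*}
Hence $\mu(y)\le\max\{\sigma^{3/2},8\sigma^3L_H^{-3/2}\}w^3$, which is
\eqref{eq:stat}. Likewise, \eqref{eq:T0} gives
\begin{align*}
  F(y)-F(x)&\le m(h)-\tfrac{\sigma-L_H}6\norm h^3-\ip{q,h}-\tfrac12\ip{Qh,h}\\
   &\le\delta-\tfrac\sigma6\norm h^3+\big(\tfrac1{30}+\tfrac1{20}\big)\sigma w^3
    =-\tfrac\sigma{12}w^3+\tfrac\sigma6z+\tfrac{11}2\delta,
\end{align*}
where we substituted $\norm h^3=w^3-z-27\delta/\sigma$. This is
\eqref{eq:desc}.
\end{proof}

\begin{lemma}\label{lem:count}
Let $X_1,\dots,X_b$ be independent, mean-zero, symmetric random matrices of
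size at most $d$, with $\norm{X_j}\le K$. Then their average $\bar X$ satisfies
$(\mE\norm{\bar X}^3)^{1/3}\le4K\sqrt{(\log d)/b}$.
\end{lemma}
\begin{proof}
Let $p=\lceil2\log d\rceil$, so that $2\le p\le3\log d$. If $b<p$, the bound
$\norm{\bar X}\le K$ suffices. Otherwise, expand
\[
  \mE\norm{\bar X}^{2p}\le\mE\tr\bar X^{2p}
  =b^{-2p}\sum_{j_1,\dots,j_{2p}\in[b]}\mE\tr(X_{j_1}\cdots X_{j_{2p}}).
\]
If an index $j$ occurs exactly once in a term, that term vanishes: the trace is
linear in $X_j$, which has mean zero and is independent of the other factors.
Every remaining term has at most $p$ distinct indices. So there are at most
$\binom bp p^{2p}\le(ebp)^p$ such terms, and each is at most $dK^{2p}$.
Therefore
\[
  (\mE\norm{\bar X}^3)^{1/3}\le(\mE\norm{\bar X}^{2p})^{1/(2p)}
  \le d^{1/(2p)}K\sqrt{ep/b}\le e^{1/4}\sqrt{3e}\;K\sqrt{(\log d)/b},
\]
and $e^{1/4}\sqrt{3e}<4$.
\end{proof}

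\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass}, suppose that
\begin{equation}\label{eq:batch}
  b_g\ge(200\,T^2/\bar k)^2,\qquad b_h\ge(200\,T/\bar k)^2\log d .
\end{equation}
Then, for fixed $\hat x$, $x$ and $\hat\eta$, the expectation over the batches
satisfies $\mE z\le\dist(\hat x,x)^3/(10\,T^3)$.
\end{lemma}
\begin{proof}
Let $r=\norm{\hat\eta}=\dist(\hat x,x)$. By Lemma~\ref{lem:taylor},
$\norm{a_i}\le L_Hr^2/2$ and $\norm{B_i}\le L_Hr$. If $\bar a$ and $\bar B$
denote the means over $i\in[N]$, then \eqref{eq:v} and \eqref{eq:U} say that
\[
  q=\frac1{b_g}\sum_{i\in I_g}(a_i-\bar a),\qquad
  Q=\frac1{b_h}\sum_{i\in I_h}(B_i-\bar B).
\]
Additivity of variance for $q$, and Lemma~\ref{lem:count} with $K=2L_Hr$ for
$Q$, yield
\[
  (\mE\norm q^2)^{1/2}\le\frac{L_Hr^2}{2\sqrt{b_g}}\le\frac{\sigma r^2}{400\,T^2},
  \qquad
  (\mE\norm Q^3)^{1/3}\le8L_Hr\sqrt{\frac{\log d}{b_h}}\le\frac{\sigma r}{25\,T}.
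\]
Since $\mE\norm q^{3/2}\le(\mE\norm q^2)^{3/4}$, we get
$\mE z\le\big((3/40)^{3/2}+(2/5)^3\big)r^3/T^3\le r^3/(10\,T^3)$.
\end{proof}

We can now prove the main result. Exact subproblem solutions are the case
$\delta=0$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let the batch sizes satisfy \eqref{eq:batch} and
let every step of Algorithm~\ref{alg} be a $\delta$-inexact solution, where
$\delta\ge0$. Then
\[
  \mE[\mu(x_{\rm out})]\le\frac{120\,\bar k^2L_H^{1/2}\Delta_F}{ST}
  +660\,\bar k^2L_H^{1/2}\delta .
\]
\end{theorem}
\begin{proof}
Let $z^s_t$ and $w^s_t$ be the noise and the radius of the step $h^s_t$, and
put $W=\sum_{s=1}^S\sum_{t=0}^{T-1}\mE(w^s_t)^3$. This is finite: the
inequality $m(h)\le\delta$ bounds $\norm h$ in terms of $\norm v$ and
$\norm U$, so by induction the $ST$ steps stay in a fixed compact ball.

Since $\dist(x^s_j,x^s_{j+1})\le\norm{h^s_j}\le w^s_j$, the triangle inequality
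and convexity give
\[
  \dist(x^s_0,x^s_t)^3\le\Big(\sum_{j=0}^{T-1}w^s_j\Big)^3
  \le T^2\sum_{j=0}^{T-1}(w^s_j)^3 .
\]
Apply Lemma~\ref{lem:noise} conditionally on the past and then take full
expectations. We obtain $\mE z^s_t\le\frac1{10T}\sum_j\mE(w^s_j)^3$, and so
$\sum_{s,t}\mE z^s_t\le W/10$. Now sum \eqref{eq:desc} over all steps. The
values of $F$ telescope, which leaves
\[
  \sigma W\le12\Delta_F+\tfrac15\sigma W+66\,ST\delta,
  \qquad\text{that is,}\qquad
  8\sigma W\le120\Delta_F+660\,ST\delta .
\]
Finally, $\mE[\mu(x_{\rm out})]\le8\bar k^2L_H^{1/2}\sigma W/(ST)$ by
\eqref{eq:stat}.
\end{proof}

\begin{remark}\label{rem:replacement}
The theorem also holds for sampling without replacement, by Hoeffding's
comparison~\cite{Hoe}, which we recall. Draw $b\le N$ independent uniform
indices, and complete their set of values uniformly at random to a set $J$ of
size $b$. By symmetry, $J$ is uniform, and given $J$ each original index is
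uniform on $J$. An average over $J$ is thus a conditional expectation of the
average over the independent sample. As $z$ is convex in $q$ and $Q$, Jensen's
inequality preserves Lemma~\ref{lem:noise}.
\end{remark}

Next we recover the statements of~\cite{ZD}. There
$\cM\subseteq\mR^{m\times n}$, $d=mn$, and $\zeta\ge1$ (also written $\xi$)
depends on the curvature bound and on $\inj(\cM)$. The hypotheses there include
Assumption~\ref{ass} and, implicitly, $d\ge2$ -- see Remark~\ref{rem:d1}.

\begin{corollary}[Theorems 4.1 and 4.2 of \cite{ZD}]\label{cor:ZD}
Under Assumption~\ref{ass}, let $c=\sqrt{\zeta-1}+1$ and
\[
  b_g\ge\frac{3000^{4/3}T^4c^4}{\bar k^2},\qquad
  b_h\ge\frac{e\log d}{\Big(\sqrt{\frac{\bar k}{193Tc}+\frac18}-\frac1{2\sqrt2}\Big)^2}.
\]
With exact subproblem solutions,
$\mE[\mu(x_{\rm out})]\le240\,\bar k^2L_H^{1/2}\Delta_F/(ST)$.
With $\delta$-inexact solutions,
$\mE[\mu(x_{\rm out})]\le729\,\bar k^2L_H^{1/2}\Delta_F/(ST)+738\,\bar k^2L_H^{1/2}\delta$.
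\end{corollary}
\begin{proof}
It suffices to check \eqref{eq:batch}. For $b_g$, use $c\ge1$ and
$3000^{4/3}>200^2$. For $b_h$, the inequality
$\sqrt{a+1/8}-\sqrt{1/8}\le\sqrt2\,a$ for $a>0$ gives
$b_h\ge\frac e2(193\,T/\bar k)^2\log d$, and $\frac e2\cdot193^2>200^2$.
\end{proof}

A second-order oracle call returns the value, gradient and Hessian of one $f_i$
at one point. The oracle complexity in~\cite{ZD} follows as well.

\begin{corollary}
Under Assumption~\ref{ass}, take $T=\lceil N^{1/5}\rceil$, the smallest batches
allowed by \eqref{eq:batch},
$\delta\le\epsilon^{3/2}/(1320\,\bar k^2L_H^{1/2})$, and
$S=\max\{1,\lceil240\,\bar k^2L_H^{1/2}\Delta_F/(T\epsilon^{3/2})\rceil\}$.
Then $\mE[\mu(x_{\rm out})]\le\epsilon^{3/2}$, and Algorithm~\ref{alg} makes
$\tilde O(N+\bar k^2L_H^{1/2}\Delta_FN^{4/5}\epsilon^{-3/2})$ oracle calls,
where $\tilde O$ hides a factor $\log d$.
\end{corollary}
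\begin{proof}
Each term in Theorem~\ref{thm:main} is at most $\epsilon^{3/2}/2$. Each of the
$S$ epochs makes at most $N+2T(b_g+b_h)=O(N+N^{3/5}\log d)$ calls.
\end{proof}

\begin{remark}\label{rem:d1}
Theorem~\ref{thm:main} covers one-dimensional manifolds, with $d=2$. A literal
reading of~\cite{ZD} with $d=1$ would allow $b_h=1$ for every $T$, and the
bound is then false. To see this, let $\cM=\mR$, $N=L_H=\bar k=2$, $S=1$ and
$x_0=0$. Put $y_0=0$, $y_{t+1}=y_t+(y_t+\sqrt{y_t^2+8})/4\ge\frac32y_t$ and
$R=y_{T-1}$, and take
\[
  F(x)=-x+\tfrac16\max\{x-R,0\}^3,\qquad f_\pm(x)=F(x)\pm\tfrac16x^3 .
\]
(Tapering the second derivatives of $F$ and $x^3/6$ to zero outside
$[0,y_T+1]$ meets the boundedness assumptions of~\cite{ZD}.) With probability
$2^{-T}$, every Hessian sample is $f_-$. On that event the iterates tend in
probability to $y_0,\dots,y_T$ as $b_g\to\infty$. Since $\Delta_F\le R+1$ and
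$F'(y_T)\ge R^2/8-1$, for large $T$ and $b_g$ the ratio
$T\,\mE[\mu(x_{\rm out})]/\Delta_F$ is at least a constant multiple of
$2^{-T}R^2$. This grows at least like $(9/8)^T$.
\end{remark}

\section{Conclusions}
The complexity bound for R-SVRC follows from Taylor's formula, a count of the
terms in a trace, and the triangle inequality. Measuring each step by the
radius \eqref{eq:w} lets one calculation handle the gradient error, the Hessian
error and the inexactness of the subproblem solution. The geometry enters only
along single geodesics, so the penalty, the batch sizes and the rate do not
depend on the curvature or on the value of the injectivity radius.

\begin{thebibliography}{99}\small
\bibitem{ABBC} N.~Agarwal, N.~Boumal, B.~Bullins and C.~Cartis. Adaptive
regularization with cubics on manifolds. \emph{Math. Program.} 188 (2021),
85--134.

\bibitem{CGT} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. Adaptive cubic
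regularisation methods for unconstrained optimization. Part~I.
\emph{Math. Program.} 127 (2011), 245--295.

\bibitem{CJD} E.~M. Chayti, M.~Jaggi and N.~Doikov. Unified convergence theory
of stochastic and variance-reduced cubic Newton methods. arXiv:2302.11962.

\bibitem{DCJ} N.~Doikov, E.~M. Chayti and M.~Jaggi. Second-order optimization
with lazy Hessians. \emph{ICML}, 2023. arXiv:2212.00781.

\bibitem{HG} A.~Han and J.~Gao. Variance reduction for Riemannian non-convex
optimization with batch size adaptation. arXiv:2007.01494.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{KL} J.~M. Kohler and A.~Lucchi. Sub-sampled cubic regularization for
non-convex optimization. \emph{ICML}, 2017.

\bibitem{NP} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton
method and its global performance. \emph{Math. Program.} 108 (2006), 177--205.

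\bibitem{Tao} T.~Tao. \emph{Topics in Random Matrix Theory}. American
Mathematical Society, 2012.

\bibitem{TJ} N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and
the Rademacher averages of the trace classes $S_p$ $(1\le p<\infty)$.
\emph{Studia Math.} 50 (1974), 163--182.

\bibitem{ZD} D.~Zhang and S.~Davanloo Tajbakhsh. Riemannian stochastic
variance-reduced cubic regularized Newton method for submanifold optimization.
arXiv:2010.03785.

\bibitem{ZXZ} J.~Zhang, L.~Xiao and S.~Zhang. Adaptive stochastic variance
reduction for subsampled Newton method with cubic regularization.
arXiv:1811.11637.

\bibitem{ZXG} D.~Zhou, P.~Xu and Q.~Gu. Stochastic variance-reduced cubic
regularized Newton methods. \emph{ICML}, 2018. Extended version in
\emph{J. Mach. Learn. Res.} 20(134) (2019), 1--47.
\end{thebibliography}
\end{document}
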